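# Nonsmooth Nonparametric Regression at Every Confidence Level via Random Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the accuracy of random design regression depends on the confidence level when the regression function may be discontinuous and unbounded. Our main result applies to an arbitrary estimator. Suppose that it has $L^2$ error at most $\epsilon$ with probability $\delta$, using $n$ observations. For any fixed $\gamma>0$, we convert it into an estimator that uses $(1+\gamma)n$ observations and, with probability $1-\delta$, has error at most $(1+\gamma)\epsilon+\sqrt v$ outside a set of mass $v=O(\log(1/\delta)\log n/n)$. Classical confidence boosting instead multiplies the sample size by $\log(1/\delta)$. We deduce that for every design and every convex class stable under contractions, the cost of confidence is additive and is given by a two-point lower bound, up to the factor $\log n$ in $v$. For fractional Sobolev balls of order $s\in(0,1)$ in dimension $d$, the optimal squared error has exact order $n^{-2s/(2s+d)}+(\log(1/\delta)/n)^{\min(2s/d,1)}$. When $2s<d$, we show that Laplacian eigenmap regression has polynomial error tails, and that no estimator adapts to smoothness and confidence simultaneously.

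## 1 Introduction

Exponential error bounds in nonparametric regression usually rely on boundedness of the function class, or on an equivalence between its norms. Nonsmooth classes often have neither property. A function in the fractional Sobolev space $H^s$ with $2s<d$ can have arbitrarily tall spikes, which a random design occasionally hits and occasionally misses. These events do not affect the usual minimax rate, but they decide how reliably that rate can be attained.

Consider the model
$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i\overset{\text{i.i.d.}}{\sim}G,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,1),\tag{1}$$
with noise independent of the design. Shi, Balasubramanian and Polonik (2024) study (1) for $f\in H^s$, using principal component regression with fractional Laplacian eigenmaps (PCR-FLE). They aim for the rate $n^{-2s/(2s+d)}$ with exponentially small failure probability, and they remark that their bound shows no transition at $s=d/2$. This raises a general question: *what does high confidence cost when the regression function is nonsmooth?*

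We make the following contributions.

- Theorem 3.1 is a resampling inequality for arbitrary i.i.d. data. With a small fraction of spare observations, a short list of resampled datasets meets any given event of probability $\delta$, except with probability $\delta$. The logarithm of the list size is $O(\log(1/\delta)\log n)$.
- Theorem 3.2 uses this to raise the success probability of **any** regression estimator from $\delta$ to $1-\delta$. The sample size and the leading constant of the error change by factors arbitrarily close to one. The theorem involves no function class, complexity bound or norm equivalence.
- Theorem 3.6 shows that the cost of confidence is a two-point bound, up to one logarithm, for every nonsmooth class and every design. It also gives a strong converse.
- Theorem 3.8 finds the exact order of the optimal error over $H^s$ at all confidence levels, with a transition at $s=d/2$. Proposition 3.9 shows that PCR-FLE cannot have exponential confidence below that point. Theorem 3.11 gives a barrier to the adaptation problem posed by Shi et al.

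### 1.1 Literature review

The standard way to boost confidence is to run an estimator on about $\log(1/\delta)$ disjoint samples and combine the outputs (Nemirovski and Yudin, 1983; Haussler et al., 1991; Hsu and Sabato, 2016). Over $H^s$ this gives squared error $(\log(1/\delta)/n)^{2s/(2s+d)}$, which loses the rate as soon as $\delta\to0$. Aden-Ali et al. (2023) obtain an additive cost for bounded losses in realizable problems, starting from a leave-one-out bound that holds on every sample. We need only a guarantee in probability, at the one distribution that generates the data.

Procedures with optimal deviations include the tournaments of Lugosi and Mendelson (2020) and Mendelson (2019). Their bounds hold up to constant factors, under norm equivalence or uniform integrability. Li and Neykov (2026) treat heavy-tailed noise for classes satisfying a Bernstein-type condition. Birgé (2004) handles unbounded regression functions in Hellinger loss, and shows that the usual $L^2$ rates can fail under random design. Minimax quantiles are studied by Ma, Verchand and Samworth (2024), by El Hanchi, Maddison and Erdogdu (2024) for linear regression, and by Kim (2026) for testing.

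For Laplacian eigenmaps, the estimation bounds of Green, Balakrishnan and Tibshirani (2021) depend polynomially on $1/\delta$. In the related problem of Monte Carlo integration, Kunsch and Rudolf (2019) study optimal confidence over Sobolev classes, and Kunsch (2024) finds polynomial tails for linear rules at low smoothness. Devroye et al. (2016) show that a mean estimator may need to know $\delta$.

The proof of Theorem 3.1 builds on Marton's (1986) coupling proof of the blowing-up lemma. That lemma reaches a target event by changing about $\sqrt{n\log(1/\delta)}$ observations. Spare observations let us remove the factor $\sqrt n$, in the spirit of Talagrand's (1995) control by several points. The resulting inequality resembles reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), which Liu, van Handel and Verdú (2020) use to prove strong converses. To our knowledge, the inequality and the conversion of an arbitrary estimator are new.

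## 2 Preliminaries and Methodology

### 2.1 Minimax quantiles and truncated loss

Write $\|\cdot\|$ for the norm of $L^2(G)$. Estimators may be randomized, and they are jointly measurable in the data, the random seed and the argument $x$. For a fixed design $G$ and a class $\mathcal F$, the minimax quantile is
$$\mathcal M_n(\delta):=\inf\Big\{r:\ \text{some }\hat f\text{ based on }n\text{ observations has }\sup_{f\in\mathcal F}\mathbb P_f(\|\hat f-f\|>r)\le\delta\Big\}.$$
Thus $\mathcal M_n(1-\delta)$ is the best accuracy that can be reached with success probability only $\delta$.

For $\lambda>0$ we use the truncated squared loss
$$\mathcal D_\lambda(h):=2\lambda^2\int\big(1-e^{-h^2/(2\lambda^2)}\big)\,dG\ \le\ \|h\|^2 .$$

### 2.2 Confidence amplification via random thinning

Let $\hat f$ be an estimator that takes $n\ge2$ observations. Fix $\gamma\in[1/n,1/2]$, a scale $\lambda\ge\sqrt2$, an integer $J$, and a known reference distribution $Q$ on the observation space. Put
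$$N=\lceil n/(1-\gamma)\rceil,\qquad m=\lceil\gamma n\rceil,\qquad n_\gamma=N+m\le(1+5\gamma)n .$$
Given $n_\gamma$ observations $Z_i=(X_i,Y_i)$, the algorithm is as follows.

1. **Thin.** Start with an empty list. Independently for $i=1,\dots,N$, append $Z_i$ with probability $1-\gamma$, append a fresh draw from $Q$ with probability $\gamma/n$, and otherwise append nothing. Return the first $n$ entries, or report failure if there are fewer than $n$.
2. **Fit.** Repeat Step 1 independently $J$ times on the same data. Apply $\hat f$ to each output, with independent seeds, to get $g_1,\dots,g_J$. After a failure, set $g_j=0$.
3. **Select.** Output the candidate $\tilde f\in\{g_1,\dots,g_J\}$ that maximizes
$$\sum_{i=N+1}^{N+m}\exp\Big(-\frac{(Y_i-g_j(X_i))^2}{2(\lambda^2-1)}\Big).$$

Step 3 is hold-out validation with the classical Welsch loss. The rare synthetic draws in Step 1 can supply kinds of observations that an unlucky sample lacks entirely. We write $\mathsf K(A\mid z)$ for the probability that Step 1, applied to $z=(z_1,\dots,z_N)$, returns an element of $A$.

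### 2.3 Nonsmooth classes

**Definition 2.1.** A nonempty, closed, bounded, convex set $\mathcal F\subset L^2(G)$ is a *nonsmooth class* if $\phi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. With $R=\sup_{f\in\mathcal F}\|f\|$, its *two-point modulus* is
$$\omega(v):=\sup\{\|h\|:\ h\in\mathcal F,\ G(h\ne0)\le v\}+\min(\sqrt v,R).$$

The first term measures what can hide between design points. The second measures what can hide in the noise.

**Example 1: Fractional Sobolev balls.** For $0<s<1$ and $\mathcal X\subset\mathbb R^d$, the ball $H^s(\mathcal X;M)$ consists of the functions with
$$\|f\|_{H^s}^2:=\int_{\mathcal X}f^2\,dx+\iint_{\mathcal X\times\mathcal X}\frac{|f(x)-f(y)|^2}{|x-y|^{d+2s}}\,dx\,dy\le M^2 .$$
It is a nonsmooth class if $G$ has a density bounded above and away from zero.

**Example 2: Other smoothness conditions of order at most one.** For the same designs, the definition covers $L_p$-fractional Sobolev balls for all $p\ge1$, bounded variation balls and Hölder balls. Each is intersected with an $L^2$ or $L^\infty$ ball when this is needed for boundedness.

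**Example 3: Dirichlet spaces.** On any probability space, the set $\{\|f\|^2+\mathcal E(f,f)\le M^2\}$ is a nonsmooth class for every Dirichlet form $\mathcal E$. This includes Laplacians on graphs, manifolds and fractals, and their fractional powers.

## 3 Theoretical Results

Throughout, $0<\delta\le1/2$ and $t:=\log(1/\delta)$. Constants in Sections 3.2 and 3.3 are universal. In Section 3.4 they may depend on all the fixed parameters of the problem, but not on $n$, $\delta$ or $f$.

### 3.1 Assumptions

- **(A1)** The design space is standard Borel. There are a known probability measure $\mu$ and known numbers $\Lambda,R$ such that $dG/d\mu\le\Lambda$ and $\|f\|\le R$.
- **(A2)** The design space is a bounded Lipschitz domain $\mathcal X\subset\mathbb R^d$, and $G$ has a Lebesgue density on $\mathcal X$ that is bounded above and away from zero.

Under (A1), we let $Q$ be the product of $\mu$ and the standard Cauchy law, and we set
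$$L:=\log\{6n\Lambda(2+R^2)\}.\tag{2}$$
Polynomial bounds on $\Lambda$ and $R$ already give $L=O(\log n)$. Assumption (A2) is used only in Section 3.4.

### 3.2 Estimation error of the thinning algorithm

The first result concerns Step 1 alone and does not use the regression model.

**Theorem 3.1.** *Let $P\ll Q$ be probability measures on a measurable space $\mathcal Z$. Suppose that $W:=\int(dP/dQ)\,dP<\infty$, and let $L\ge\log(enW)$. If $Z\sim P^N$, then for all measurable sets $A\subset\mathcal Z^n$ and $B\subset\mathcal Z^N$ of positive probability,*
$$\mathbb E\big[\mathsf K(A\mid Z)\ \big|\ Z\in B\big]\ \ge\ e^{-10}\,\big\{P^n(A)\,P^N(B)\big\}^{232L/\gamma}.$$

We apply it with $A$ the set of samples on which $\hat f$ works well, and $B$ a set of unlucky samples.

**Theorem 3.2.** *There are universal constants $C_0,C_1$ with the following property. Assume (A1), let $\hat f$ be any estimator, and let $\epsilon\ge0$. Run the algorithm with $J=\lceil\delta^{-C_0L/\gamma}\rceil$, and put*
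$$u:=\frac{C_1Lt}{\gamma^3n},\qquad v:=\frac{4u}{\gamma^2}.$$

*(a) If $\mathbb P\{\mathcal D_\lambda(\hat f-f)\le\epsilon^2\}\ge\delta$, then with probability at least $1-\delta$,*
$$\mathcal D_\lambda(\tilde f-f)\le(1+\gamma)\epsilon^2+\lambda^2u .$$

*(b) If $\mathbb P\{\|\hat f-f\|\le\epsilon\}\ge\delta$, choose $\lambda^2=2+\gamma\epsilon^2/u$ and $\tau=\sqrt\gamma\,\lambda$. Then with probability at least $1-\delta$,*
$$\big\||\tilde f-f|\wedge\tau\big\|\le(1+2\gamma)\epsilon+\sqrt v\qquad\text{and}\qquad G(|\tilde f-f|>\tau)\le v .$$

**Remark 3.3.** If $|f|$ and $|\hat f|$ are bounded by $B_0$, there is no exceptional set. Part (a) with $\lambda^2=2+4B_0^2/\gamma$, together with (8) below, gives
$$\|\tilde f-f\|^2\le(1+2\gamma)\epsilon^2+C(1+B_0^2)\frac{Lt}{\gamma^4n}$$
with probability at least $1-\delta$. So any error bound for a bounded class holds at confidence $1-\delta$ with the same leading constant and $o(n)$ extra observations, provided $tL=o(n\epsilon^2)$. The class need not be convex or nonsmooth.

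**Remark 3.4.** Theorem 3.1 also applies outside regression. For any prediction problem with loss in $[0,1]$, use that loss in Step 3. By Hoeffding's inequality, a risk reached with probability $\delta$ is then reached with probability $1-\delta$, up to an additive term $C\gamma^{-1}\sqrt{Lt/n}$.

For fixed $\gamma$, the size of the exceptional set in Theorem 3.2(b) is optimal, including its logarithm.

**Proposition 3.5.** *For all large $n$ and every even $k\in[2,\sqrt n]$, there are a known design $G$ and a finite class of functions bounded by $2n^2$ with two properties. Some estimator based on $n$ observations recovers each $f$ exactly with probability at least $3/4$. Every estimator $\tilde f$ based on $4n$ observations satisfies, for some $f$ in the class,*
$$\mathbb P_f\big\{G(|\tilde f-f|\ge n)\ge ck\log n/n\big\}\ge e^{-Ck}.$$

### 3.3 Lower bound and minimax optimality

For a nonsmooth class, the error on the exceptional set can itself be turned into a lower bound.

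**Theorem 3.6.** *Let $G$ be any distribution on a standard Borel space and $\mathcal F$ any nonsmooth class. Define $L$ by (2), with $\Lambda=1$ and $R=\sup_{f\in\mathcal F}\|f\|$. For $e^{-n}\le\delta\le1/8$,*
$$\mathcal M_n(\delta)\ \ge\ \max\Big\{\mathcal M_n(1-\delta),\ \tfrac12\,\omega\Big(\frac t{8n}\Big)\Big\},$$
$$\mathcal M_{n_\gamma}(\delta)\ \le\ (1+2\gamma)\,\mathcal M_n(1-\delta)+2\,\omega\Big(\frac{4C_1Lt}{\gamma^5n}\Big).$$

**Remark 3.7.** Both inequalities remain true with $\mathcal M_n(1/2)$ in place of $\mathcal M_n(1-\delta)$. The problem at confidence $1-\delta$ therefore splits into the ordinary minimax problem and a test between two functions.

The upper bound is also a strong converse. When the term involving $\omega$ is negligible, an accuracy substantially better than $\mathcal M_{n_\gamma}(\delta)$ cannot be reached from $n$ observations even with probability $\delta$.

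### 3.4 Fractional Sobolev balls

In this subsection we assume (A2) and fix $M>0$. For $\mathcal F=H^s(\mathcal X;M)$, a direct argument removes the logarithm.

**Theorem 3.8.** *Let $0<s<1$. Then $\omega(v)^2\asymp v^{\min(2s/d,1)}$ for $0<v\le1$. For all large $n$ and all $e^{-n}\le\delta\le1/8$,*
$$\mathcal M_n(\delta)^2\ \asymp\ n^{-\frac{2s}{2s+d}}+\Big(\frac{\log(1/\delta)}n\Big)^{\min(2s/d,\,1)} .$$
*A piecewise constant estimator built from local medians attains this order.*

Thus the usual rate is attainable if and only if
$$\log(1/\delta)\lesssim t_n^*:=n^{\min(2s,d)/(2s+d)}.$$
If $\log(1/\delta)=o(t_n^*/\log n)$, letting $\gamma\to0$ slowly in Theorem 3.6 gives the finer statement
$$\mathcal M_{(1+o(1))n}(\delta)\le(1+o(1))\,\mathcal M_n(1-\delta).$$

The fitted values of PCR-FLE are the orthogonal projection of $Y$ onto $K$ eigenvectors of a graph built from the design. The next result covers all such methods, in the in-sample loss $\|h\|_n^2=n^{-1}\sum_ih(X_i)^2$ used by Shi et al.

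**Proposition 3.9.** *Let $0<s<\min(1,d/2)$. There is $c>0$ such that the following holds. Let $\hat f=\Pi Y$, where $\Pi$ is an orthogonal projection of rank at most $cn$ that depends only on the design. For every $\delta\le c$, some $f\in H^s(\mathcal X;M)$ satisfies*
$$\mathbb P_f\big\{\|\hat f-f\|_n^2\ge c\,n^{-2s/d}\,\delta^{-(1-2s/d)}\big\}\ge\delta .$$

**Remark 3.10.** The failure probability in Theorem 3.1 of Shi et al. contains a term $Cn^2\exp(-cn\varrho^{d+4})$, where $\varrho\lesssim n^{-1/(2s+d)}$ is the graph radius. For fixed $M$ this term diverges. At the largest permitted radius, their other terms sum to at most $\exp(-ct_n^*)$. By Theorem 3.8, this is exactly the best confidence available in integrated loss. By Proposition 3.9, the divergent term cannot simply be removed when $2s<d$: for some $f$, the error of PCR-FLE exceeds one with probability at least a constant times $n^{-2s/(d-2s)}$.

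The local median estimator depends on $s$ and $\delta$. No estimator can dispense with both.

**Theorem 3.11.** *Let $0<s_1<s_2<\min(1,d/2)$ and $\rho=A_0n^{-s_1/(2s_1+d)}$, with $A_0>0$ fixed. Suppose that $\mathbb P_f(\|\hat f-f\|>\rho)\le1/4$ for all $f\in H^{s_1}(\mathcal X;M)$. If $n$ is large, then some $f\in H^{s_2}(\mathcal X;M)$ satisfies*
$$\mathbb P_f(\|\hat f-f\|\ge\rho)\ge\exp\big(-Cn^{2s_1/(2s_1+d)}\log n\big).$$

At this confidence level the optimal error over $H^{s_2}$ is still of order $n^{-s_2/(2s_2+d)}\ll\rho$. An estimator that is optimal for the rougher class therefore gains nothing there from the extra smoothness.

## 4 Discussion

We have shown that the cost of confidence in nonsmooth regression is additive, and that it is governed by the functions that can hide on a set of mass about $\log(1/\delta)/n$. Several questions remain open.

- The general algorithm fits the base estimator $\delta^{-O(L/\gamma)}$ times, so it is a statistical reduction and not a practical method. We have an efficient construction only in the setting of Theorem 3.8.
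- Proposition 3.5 uses a nonconvex class. We do not know for which nonsmooth classes the factor $L$ can be removed from Theorem 3.6.
- Our analysis of Step 3 uses Gaussian noise. It would be useful to have a selection rule with the same guarantee under finite variance.

## A Proof of Theorem 3.1

We steer the thinning so that input conditioned on $B$ produces output conditioned on $A$, and we bound the relative entropy cost of the steering. All integrals in this section are with respect to $P$. Put $w=dP/dQ$, and note that $W\ge1$. For a $P$-density $a$, let
$$\operatorname{Ent}(a)=\int(a\log a-a+1).$$
Write $\operatorname{kl}$ for the relative entropy between Bernoulli laws. The following lemma bounds the cost of one step.

**Lemma A.1.** *Let $a,b$ be $P$-densities, and define*
$$\kappa=\min\{1,(1-\gamma)a/b\},\qquad r=((1-\gamma)a-b)_+,\qquad\eta=\int r,$$
*with $\kappa=1$ where $b=0$. Then*
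$$\int b\operatorname{kl}(\kappa,1-\gamma)+\int r\log\frac{nrw}{\gamma+\eta}+\gamma\log\frac{\gamma}{(\gamma+\eta)(1-1/n)}\ \le\ \frac{58L}\gamma\big\{\operatorname{Ent}(a)+\operatorname{Ent}(b)\big\}+\frac2n .\tag{3}$$

*Proof.* Let $H^2=\int(\sqrt a-\sqrt b)^2$. Since $(\sqrt x-1)^2\le x\log x-x+1$,
$$H^2\le2\operatorname{Ent}(a)+2\operatorname{Ent}(b).\tag{4}$$

For the first term of (3), we use three elementary bounds:
$$\operatorname{kl}(\kappa,1-\gamma)\le\frac{(\kappa-1+\gamma)^2}{\gamma(1-\gamma)},\qquad|\kappa-1+\gamma|\le1\wedge|a/b-1|,\qquad1\wedge(x-1)^2\le6(\sqrt x-1)^2 .$$
Together they show that this term is at most $12H^2/\gamma$.

Where $r>0$, we have $a-b>\gamma a$ and $a-b\ge r$. Hence $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(4a)\ge\gamma r/4$ there, and
$$\eta\le4H^2/\gamma.\tag{5}$$
Next, $r\le a$, and $a\log a\le2(a\log a-a+1)$ when $a>e^2$. Splitting at $a=e^2$ gives
$$\int r\log r\le2\eta+2\operatorname{Ent}(a).$$
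The inequality $r\log x\le r\log r+x$, applied with $x=w/(nW)$, gives
$$\int r\log w\le\eta\log(nW)+\int r\log r+\frac1n .$$
Since $\gamma+\eta\ge1/n$, the second term of (3) is therefore at most
$$\eta\,(4+3\log n+\log W)+4\operatorname{Ent}(a)+\frac1n\ \le\ 4L\eta+4\operatorname{Ent}(a)+\frac1n .$$
The third term is at most $-\gamma\log(1-1/n)\le1/n$.

By (5), the sum of the three terms is at most $28LH^2/\gamma+4\operatorname{Ent}(a)+2/n$. Now use (4) and $4\le2L/\gamma$. ∎

*Proof of Theorem 3.1.* Let $\alpha=P^n(\cdot\mid A)$ and $\beta=P^N(\cdot\mid B)$. Let $a_j$ be the conditional $P$-density of the $j$th coordinate under $\alpha$, given the earlier coordinates, and set $a_j=1$ for $j>n$. Define $b_i$ from $\beta$ in the same way. These densities are ratios of integrals of $\mathbf 1_A$ and $\mathbf 1_B$, so they exist on any measurable space. The chain rule for relative entropy gives
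$$\sum_j\mathbb E_\alpha\operatorname{Ent}(a_j)=\log\frac1{P^n(A)},\qquad\sum_i\mathbb E_\beta\operatorname{Ent}(b_i)=\log\frac1{P^N(B)}.\tag{6}$$

We compare two laws for the full transcript of Step 1, which records the inputs, the decisions and the synthetic draws.

*The law $\mathbb P_0$.* Draw $Z\sim\beta$ and run Step 1. At step $i$, the input $Z_i$ has conditional density $b_i$ and is kept with probability $1-\gamma$. If it is not kept, a draw from $Q$ is appended with probability $1/n$. Let $E$ be the event that an element of $A$ is returned. We must bound $\mathbb P_0(E)$ from below.

*The law $\mathbb P_1$.* Suppose that the list has $j-1$ entries before step $i$. Let $a=a_j$, evaluated at those entries, and let $b=b_i$, evaluated at $Z_1,\dots,Z_{i-1}$. Define $\kappa,r,\eta$ as in Lemma A.1. Draw $Z_i$ with density $b$ and keep it with probability $\kappa(Z_i)$. Since
$$b\kappa+r=(1-\gamma)a,\tag{7}$$
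the probability that $Z_i$ is not kept is $\gamma+\eta$. In that case, with probability $\eta/(\gamma+\eta)$, append a draw with $P$-density $r/\eta$.

Under $\mathbb P_1$ the input still has law $\beta$. By (7), given the entire past, step $i$ appends an entry with probability exactly $1-\gamma$, and that entry has density $a$. The final list is thus distributed as the first $S$ terms of a sequence with law $\alpha\otimes P^{\infty}$, where $S\sim\operatorname{Bin}(N,1-\gamma)$ is independent of the sequence.

A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Since $N(1-\gamma)\ge n$ and $\alpha(A)=1$, it follows that $\mathbb P_1(E)\ge1/2$.

Given the past, the relative entropy of step $i$ under $\mathbb P_1$ with respect to $\mathbb P_0$ is exactly the left side of (3). The input contributes nothing, the decision to keep contributes the first term, and the synthetic draw contributes the other two.

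Let $j(i)$ be the index $j$ in use at step $i$. By (6) and the description of the final list,
$$\sum_i\mathbb E_1\operatorname{Ent}(a_{j(i)})=\frac1{1-\gamma}\,\mathbb E_1\sum_i\mathbf 1\{\text{step }i\text{ appends}\}\operatorname{Ent}(a_{j(i)})\le2\log\frac1{P^n(A)} .$$
Summing (3) over $i\le N\le2n$ now gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{116L}\gamma\log\frac1{P^n(A)P^N(B)}+4 .$$
On the other hand, by data processing,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\operatorname{kl}(\mathbb P_1(E),\mathbb P_0(E))\ge\tfrac12\log\frac1{\mathbb P_0(E)}-\log2 .$$
The last two displays prove the theorem, because $8+2\log2<10$. ∎

## B Proofs of Theorem 3.2 and Proposition 3.5

We first analyze the selection step.

**Lemma B.1.** *For fixed candidates $g_1,\dots,g_J$, with probability at least $1-\delta/3$ the output of Step 3 satisfies*
$$\mathcal D_\lambda(\tilde f-f)\le(1+\gamma)\min_j\mathcal D_\lambda(g_j-f)+\frac{C\lambda^2\log(6J/\delta)}{\gamma m}.$$

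*Proof.* Let $\nu^2=\lambda^2-1\ge\lambda^2/2$ and $h_j=g_j-f$. Step 3 minimizes the empirical mean $\bar\xi_j$ of
$$\xi_j=e^{-\varepsilon^2/(2\nu^2)}-e^{-(\varepsilon-h_j(X))^2/(2\nu^2)}.$$
For real $x$, a Gaussian integral gives $\mathbb E\,e^{-(\varepsilon-x)^2/(2\nu^2)}=(\nu/\lambda)e^{-x^2/(2\lambda^2)}$. Hence
$$\theta_j:=\mathbb E\xi_j=\frac{\nu}{2\lambda^3}\,\mathcal D_\lambda(h_j).$$
Also $|\xi_j|\le1\wedge(|h_j(X)|/\nu)$. Using $1\wedge x\le(1-e^{-x})/(1-e^{-1})$, we obtain
$$\mathbb E\xi_j^2\le4\int\Big(1\wedge\frac{h_j^2}{2\lambda^2}\Big)dG\le9\theta_j .$$

Let $T=\log(6J/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$, every $j$ satisfies
$$|\bar\xi_j-\theta_j|\le\sqrt{\frac{18\theta_jT}m}+\frac{4T}{3m}\le\frac\gamma5\theta_j+\frac{CT}{\gamma m}.$$
Compare the selected index with the minimizer of $\theta_j$. The claim follows because $(1+\gamma/5)/(1-\gamma/5)\le1+\gamma$ and $2\lambda^3/\nu\le3\lambda^2$. ∎

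*Proof of Theorem 3.2.* Let $P$ be the law of $(X,Y)$. By (A1),
$$\frac{dP}{dQ}(x,y)\le\Lambda\sqrt{\pi/2}\,(1+y^2).$$
Since $\mathbb E(1+Y^2)\le2+R^2$, we have $W\le2\Lambda(2+R^2)$. Theorem 3.1 therefore applies with $L$ as in (2).

(a) Call $g$ *good* if $\mathcal D_\lambda(g-f)\le\epsilon^2$. Let $A$ be the set of samples of size $n$ on which $\hat f$ is good with probability at least $\delta/2$ over its seed. The hypothesis gives $P^n(A)\ge\delta/2$. Put
$$p=e^{-10}(\delta^2/6)^{232L/\gamma},\qquad B=\{z:\mathsf K(A\mid z)<p\}.$$
If $P^N(B)\ge\delta/3$, Theorem 3.1 would show that $\mathsf K(A\mid z)$ averages to at least $p$ over $B$, which is impossible. So $P^N(B)<\delta/3$.

Given data outside $B$, the candidates are independent, and each is good with probability at least $p\delta/2$. For a large enough universal $C_0$, we have $Jp\delta/2\ge\log(3/\delta)$. Some candidate is then good, except with probability $\delta/3$.

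The validation sample is independent of the candidates, so Lemma B.1 applies conditionally on them. Since $\log(6J/\delta)\le CLt/\gamma$ and $m\ge\gamma n$, this proves (a).

(b) On $[0,\gamma/2]$ we have $1-e^{-x}\ge(1-\gamma/4)x$. With $\tau^2=\gamma\lambda^2$, it follows that every $h$ satisfies
$$\||h|\wedge\tau\|^2\le(1+\gamma/3)\,\mathcal D_\lambda(h).\tag{8}$$
Part (a) applies because $\mathcal D_\lambda\le\|\cdot\|^2$. For $h=\tilde f-f$ and our choice of $\lambda$, it gives $\mathcal D_\lambda(h)\le(1+2\gamma)\epsilon^2+2u$. Therefore
$$\||h|\wedge\tau\|^2\le(1+3\gamma)\epsilon^2+3u,$$
which implies the first claim. For the second, Markov's inequality gives
$$G(|h|>\tau)\le\frac{3\epsilon^2+3u}{\gamma\lambda^2}\le\frac{3u}{\gamma^2}+\frac{3u}{2\gamma}\le v .\qquad∎$$

*Proof of Proposition 3.5.* Choose a prime $q\in[n,2n]$ and let $\ell=\lfloor(k/2)\log_2n\rfloor$. Assign to each $\sigma\in\{-1,1\}^\ell$ a distinct polynomial $p_\sigma$ over $\mathbb F_q$ of degree less than $k/2$. This is possible because $2^\ell\le q^{k/2}$.

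Let $G$ have $k$ *key* atoms of mass $4/n$, then $\ell$ *bit* atoms of mass $1/n$, and one atom with the remaining mass. Let $f_\sigma$ equal $n\,p_\sigma(j)$ on key atom $j$, where $p_\sigma(j)\in\{0,\dots,q-1\}$. Let it equal $n\sigma_i$ on bit atom $i$, and zero on the last atom.

With $n$ observations, Markov's inequality shows that at least half of the key atoms are observed with probability at least $1-2e^{-4}$. With probability tending to one, all noise variables are smaller than $n/2$ in absolute value. Rounding and polynomial interpolation then recover $\sigma$.

With $4n$ observations, all key atoms are missed with probability at least $e^{-32k}$. Condition on this event and take $\sigma$ uniform. Each bit atom is then missed with probability at least $e^{-16}$. The sign of a missed atom is independent of the data, so any estimator errs there by at least $n$ with probability at least $1/2$.

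The fraction of bit atoms with such an error thus has conditional mean at least $e^{-16}/2$. Hence it is at least $e^{-16}/4$ with conditional probability at least $e^{-16}/4$. The resulting bound holds on average over $\sigma$, and so it holds for some $\sigma$. ∎

## C Proof of Theorem 3.6

Taking $\phi(x)=cx$ with $|c|\le1$ in Definition 2.1 shows that $\mathcal F$ is symmetric and contains $0$.

*Upper bound.* Let $\epsilon>\mathcal M_n(1-\delta)$. Some estimator has error at most $\epsilon$ with probability at least $\delta$ at every $f\in\mathcal F$. Projection onto the closed convex set $\mathcal F$ does not increase this error, so we may assume that the estimator takes values in $\mathcal F$.

Apply Theorem 3.2(b) with $\mu=G$. The output $\tilde f$ lies in $\mathcal F$, so $h=\tilde f-f$ satisfies $h/2\in\mathcal F$. The map $x\mapsto(|x|-\tau/2)_+$ is 1-Lipschitz and fixes $0$, and hence
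$$\tfrac12(|h|-\tau)_+\in\mathcal F .$$
On the event of Theorem 3.2(b), this function vanishes outside a set of mass $v$. If $\sqrt v\le R$, we conclude that
$$\|h\|\le\||h|\wedge\tau\|+\|(|h|-\tau)_+\|\le(1+2\gamma)\epsilon+2\omega(v).$$
If $\sqrt v>R$, the zero estimator already has error at most $R\le\omega(v)$. Letting $\epsilon$ decrease to $\mathcal M_n(1-\delta)$ proves the upper bound.

*Lower bound.* The inequality $\mathcal M_n(\delta)\ge\mathcal M_n(1-\delta)$ is immediate. For $h\in\mathcal F$, the balls of radius less than $\|h\|$ around $h$ and $-h$ are disjoint. Therefore
$$\int\min(d\mathbb P_h,d\mathbb P_{-h})>2\delta\quad\Longrightarrow\quad\mathcal M_n(\delta)\ge\|h\|.$$

Put $v_0=t/(8n)\le1/8$. If $G(h\ne0)\le v_0$, the two laws agree on the event that no design point falls in $\{h\neq0\}$. Their overlap is then at least $(1-v_0)^n\ge\delta^{1/4}>2\delta$.

If instead $\|h\|^2\le v_0$, their relative entropy is $2n\|h\|^2\le t/4$. The inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Tsybakov, 2009, Lemma 2.6) gives overlap at least $\delta^{1/4}/2>2\delta$. By scaling, $\mathcal F$ contains such functions with norm arbitrarily close to $\min(\sqrt{v_0},R)$.

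Thus $\mathcal M_n(\delta)$ is at least each of the two terms of $\omega(v_0)$. ∎

## D Proofs for Section 3.4

We use two elementary lemmas.

**Lemma D.1.** *Let $0<r\le1$. Suppose that $\psi:\mathbb R^d\to[-h,h]$ is $(Ch/r)$-Lipschitz and vanishes outside a set of volume $V$. Then $\|\psi\|_{H^s}^2\le C'h^2Vr^{-2s}$.*

*Proof.* The $L^2$ term is at most $h^2V$. In the double integral, only pairs with at least one point in the given set contribute. So that integral is at most
$$2V\int_{\mathbb R^d}\min(2h,Ch|z|/r)^2\,|z|^{-d-2s}\,dz\le C'h^2Vr^{-2s}.\qquad∎$$

Fix a Lipschitz function with values in $[0,1]$ that vanishes outside the open unit cube and equals one on the concentric cube of half the side. A *bump* is a translated, dilated and rescaled copy of it. By Lemma D.1, a bump of side $r$ and height $cr^{s-d/2}$ lies in $H^s(\mathcal X;M)$. If its cube lies in $\mathcal X$, its norm $\|\cdot\|$ is of order $r^s$.

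**Lemma D.2.** *For all small $r$, there is a partition of $\mathcal X$ into $K\asymp r^{-d}$ cells $U$ with $G(U)\asymp r^d$, such that every $f\in H^s(\mathcal X;M)$ satisfies*
$$\sum_U\int_U(f-f_U)^2\,dG\le Cr^{2s},$$
*where $f_U$ is the $G$-average of $f$ on $U$.*

*Proof.* Take the Voronoi cells of a maximal $r$-separated subset of $\mathcal X$. The cell of a point $x$ contains $\mathcal X\cap B(x,r/2)$ and has diameter at most $2r$. By the Lipschitz boundary condition, its mass is of order $r^d$. Moreover,
$$\int_U(f-f_U)^2dG=\frac1{2G(U)}\iint_{U\times U}(f(x)-f(y))^2\,dG\,dG\le Cr^{2s}\iint_{U\times U}\frac{|f(x)-f(y)|^2}{|x-y|^{d+2s}}\,dx\,dy .$$
Sum over the cells. ∎

*Proof of Theorem 3.8.*

*The modulus.* It suffices to treat small $v$. A bump of side $cv^{1/d}$ shows that the first term of $\omega(v)$ is at least $cv^{s/d}$. Conversely, suppose that $G(h\ne0)\le v$, and choose $r\asymp v^{1/d}$ so that all cells have mass at least $2v$. By Cauchy–Schwarz, $G(U)h_U^2\le\frac12\int_Uh^2dG$. Hence
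$$\|h\|^2\le2\sum_U\int_U(h-h_U)^2dG\le Cv^{2s/d}.$$
This proves the formula for $\omega$.

*Lower bound.* Theorem 3.6 gives the term involving $\delta$. For the other term, let $r=n^{-1/(2s+d)}$ and place about $r^{-d}$ disjoint bumps of side $r$ and height $c_1r^s$ in $\mathcal X$. For small $c_1$, Lemma D.1 puts all their subset sums in $H^s(\mathcal X;M)$.

The Varshamov–Gilbert bound selects $\exp(cr^{-d})$ of these sums at mutual distance at least $cc_1r^s$. Their pairwise relative entropies are at most $Cnc_1^2r^{2s}=Cc_1^2r^{-d}$. For small $c_1$, Fano's inequality shows that every estimator errs by at least $cc_1r^s/2$ with probability at least $1/2$ at one of them.

*Upper bound.* If $t\ge cn$, the zero estimator suffices. Otherwise, let
$$r=\max\{n^{-1/(2s+d)},\,(C_2t/n)^{1/d}\},\qquad k=nr^d,$$
where $C_2$ is a large constant. On each cell of Lemma D.2, let $\hat f$ equal a median $\hat m_U$ of the responses in that cell, or zero if the cell is empty. Except with probability $Ke^{-ck}$, every cell contains at least $ck$ points. We condition on cell memberships for which this holds.

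Let $o_U=\mathbb E[\,|f(X)-f_U|\mid X\in U]$, and let $\bar\Phi$ be the standard normal tail function. For $z>0$, the Lipschitz property of $\bar\Phi$ and Markov's inequality give
$$\mathbb P(Y-f_U\ge z\mid X\in U)\le\min\{\bar\Phi(z)+o_U,\ \bar\Phi(z/2)+2o_U/z\}.$$
Also $\bar\Phi(z)\le\frac12-\frac13(z\wedge1)$. Take $z=24o_U+x$ with $0<x\le1$. Use the first bound if $z\le1$ and the second otherwise. In both cases the probability is at most $1/2-x/12$. The lower tail is handled in the same way.

By Hoeffding's inequality, the independent variables $\zeta_U=(|\hat m_U-f_U|-24o_U)_+$ therefore satisfy
$$\mathbb P(\zeta_U\ge x)\le2e^{-ckx^2},\qquad0<x\le1 .$$
So all $\zeta_U$ are less than one, except with probability $2Ke^{-ck}$. The same tail bound gives $\mathbb E\exp\{c'k(\zeta_U\wedge1)^2\}\le3$. By Chernoff's bound,
$$k\sum_U(\zeta_U\wedge1)^2\le C(K+t)$$
except with probability $\delta/2$.

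For large $C_2$ and $n$, we have $3Ke^{-ck}\le\delta/2$. Since $G(U)o_U^2\le\int_U(f-f_U)^2dG$, we conclude that with probability at least $1-\delta$,
$$\|\hat f-f\|^2\le Cr^{2s}+Cr^d\sum_U\zeta_U^2\le C\Big(r^{2s}+\frac{r^{-d}+t}n\Big).$$
Substituting the value of $r$ completes the proof. ∎

*Proof of Proposition 3.9.* Divide a fixed cube inside $\mathcal X$ into $D$ equal subcubes. Let $f_j\in H^s(\mathcal X;M)$ be a bump on subcube $j$, with squared height $h^2\asymp D^{1-2s/d}$. Call an index $i$ *exposed* if $X_i$ lies on the plateau of some bump, no other design point lies in the same subcube, and $\Pi_{ii}\le1/2$.

The first condition has probability at least a constant $c_0>0$. The first holds and the second fails with probability at most $Cn/D$. The third fails for at most $2\operatorname{tr}\Pi\le2cn$ indices.

Let $D$ be the largest $d$th power not exceeding $c_0n/(2\delta)$. If $c$ is small enough, the expected number of exposed indices is at least $c_0n/2$. Distinct exposed indices lie in distinct subcubes. So some fixed subcube $j$ contains an exposed index $i$ with probability at least $c_0n/(2D)\ge\delta$.

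On that event, the vector of values of $f_j$ is $he_i$. The vectors $\Pi\varepsilon$ and $(I-\Pi)he_i$ are orthogonal, so
$$\|\hat f-f_j\|_n^2\ge\frac{h^2(1-\Pi_{ii})}n\ge\frac{h^2}{2n}\asymp n^{-2s/d}\delta^{-(1-2s/d)}.\qquad∎$$

*Proof of Theorem 3.11.* Take a bump $f_1\in H^{s_1}(\mathcal X;M)$ on a cube $U\subset\mathcal X$ of side $r=C_3n^{-1/(2s_1+d)}$, with height $h\asymp r^{s_1-d/2}$. For a large constant $C_3$, we have $\|f_1\|\ge3\rho$. Let
$$k=\lceil4nG(U)\rceil\asymp n^{2s_1/(2s_1+d)}.$$
By Markov's inequality, $U$ contains at most $k$ design points with probability at least $3/4$.

Divide $U$ into subcubes of side $\ell\asymp n^{-C_4}$. For a union $S$ of $k$ subcubes, put
$$f_S(x)=f_1(x)\,\big(1-\operatorname{dist}(x,S)/\ell\big)_+ .$$
Lemma D.1 gives $\|f_S\|_{H^{s_2}}^2\le Ch^2k\,\ell^{d-2s_2}$. Since $2s_2<d$, we can fix $C_4$ so large that $f_S\in H^{s_2}(\mathcal X;M)$ and $\|f_S\|\le\rho$ for every $S$.

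Let $E_S$ be the event that all design points in $U$ lie in $S$ and that $\|\hat f-f_1\|\le\rho$. Under $f_1$, the union of these events has probability at least $1/2$. There are at most $n^{Ck}$ sets $S$, so one of them satisfies $\mathbb P_{f_1}(E_S)\ge n^{-Ck}/2$.

On $E_S$, the functions $f_S$ and $f_1$ agree at every design point. Hence $\mathbb P_{f_S}(E_S)=\mathbb P_{f_1}(E_S)$. Finally, on $E_S$,
$$\|\hat f-f_S\|\ge\|f_1\|-\|\hat f-f_1\|-\|f_S\|\ge\rho .\qquad∎$$
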